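# Large Margin Classification with a Bounded Number of Slow Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a large margin classifier can converge exponentially, but Zhang observed that the exponent depends on outliers that the sample may not reveal. We show that although a distribution can delay convergence arbitrarily, it can do so only a bounded number of times. Let the inputs have norm at most 1, and fix a margin $\kappa^{-1/2}$ and any rate $\psi(n)=e^{-o(n)}$. We construct a randomized, nonlinear learner whose expected error is at most the best margin error plus $\psi(n)$, at all sample sizes outside at most $\lfloor\kappa\rfloor$ windows. This holds for every distribution, with arbitrary label noise. The windows are long, but the end of each is a distribution-free function of its beginning. When $\psi(n)=o(1/n)$ and the dimension is at least $\lfloor\kappa\rfloor$, no learner can do with fewer windows. For such rates and any countable class of binary classifiers, the optimal number of windows is exactly the Littlestone dimension. For problems separable with margin $\kappa^{-1/2}$, we also bound the whole learning curve of the soft margin SVM with $C=1/2$ by a sum of $O(\kappa)$ exponentials $pe^{-np}$. For a smoothed hinge loss, the exponents can be read off the population regularization path.

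## 1 Introduction

In binary classification, a label $y\in\{-1,1\}$ is to be predicted from an input $x$. We take $x$ in the unit ball of a separable Hilbert space and write $z=xy$. A weight vector $w$ errs when $w^Tz\le0$. For $\kappa\ge1$, the best margin error of a distribution $D$ is

$$\mathrm{OPT}_\kappa=\inf_{\|w\|^2\le\kappa}P_D(w^Tz<1).$$

We call $D$ *$\kappa$-separable* if some $w$ with $\|w\|^2\le\kappa$ satisfies $w^Tz\ge1$ almost surely. Given independent examples $z^1,\dots,z^n$ from $D$, the optimal hyperplane [21] solves

$$\min_w\tfrac12\|w\|^2\quad\text{s.t.}\quad w^Tz^i\ge1\ \text{ for all } i,\tag{1}$$

and the soft margin SVM solves

$$\min_w\tfrac12\|w\|^2+C\sum_i(1-w^Tz^i)_+.\tag{2}$$

The *learning curve* $L(n)$ of a method is its expected misclassification error after $n$ examples.

Zhang [22] proved that a suitably regularized SVM has an exponentially decreasing learning curve on each $\kappa$-separable distribution. The exponent depends on what he called the robustness of the distribution. In his example, one outlier of probability $p$ produces an error of about $pe^{-np}$, and $p$ can be arbitrarily small. He concluded that the bound is hard to use without prior knowledge of the robustness.

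We ask how much of the exponential convergence the margin guarantees by itself. Call $\psi:\mathbb N\to(0,1]$ a *target rate* if $\ln(1/\psi(n))=o(n)$, for example $\psi(n)=\exp(-n^{0.99})$. Call a sample size $n\ge2$ *slow* if

$$L(n)>\mathrm{OPT}_\kappa+\psi(n).$$

This inequality has no hidden constants. A learner *needs at most $m$ windows* if there is a function $\Psi:\mathbb N\to\mathbb N$, independent of $D$, such that for each $D$ the slow sample sizes are covered by at most $m$ intervals $[a,\Psi(a))$. Zhang's example has one window. It opens when $\psi(n)$ falls below $p$, and it lasts at least until $n$ is about $1/p$.

Our main result (Theorem 3.4 and its corollaries) is that, for every $\kappa$ and every target rate, some learner needs at most $\lfloor\kappa\rfloor$ windows over **all** distributions. No separability, noise condition or robustness is assumed. The same holds for any countable class of binary classifiers, with the Littlestone dimension in place of $\lfloor\kappa\rfloor$. When $\psi(n)=o(1/n)$, both numbers are exactly optimal, the first in dimension at least $\lfloor\kappa\rfloor$ (Theorem 4.1). The learner is randomized, may output a classifier outside the class, and is not claimed to be efficient.

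For $\kappa$-separable problems, ordinary methods suffice and we can also control the curve inside the windows. The SVM (2) with $C=1/2$ satisfies

$$L(n)\le\sum_{j=1}^m p_je^{-np_j}\qquad\text{for all } n\ge1,\tag{3}$$

where $m\le22\kappa$ and the $p_j\ge0$ depend on $D$ but not on $n$. Thus no such problem is harder than $O(\kappa)$ copies of Zhang's example.

Section 2 reviews earlier work and the tools we use. Section 3 proves the upper bounds, beginning with the separable case. Section 4 gives an example that supplies the matching lower bounds.

## 2 Some known results on learning curves

For $\kappa$-separable problems, leave-one-out analysis gives $L(n)\le\kappa/(n+1)$ for the optimal hyperplane [21]. Hanneke and Kontorovich [9] recently proved the sharp high probability version. Mistake bounds in the style of Novikoff [16] give $\sum_nL(n)\le\kappa$. These bounds permit a curve such as $n^{-2}$ to continue forever. Inequality (3) gives $L(n)=O(\kappa/n)$, $\sum_nL(n)=O(\kappa)$ and exponential decay at once.

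Exponential learning curves were studied by Schuurmans [18]. After [22], they were established for kernel methods under conditions on the label noise and on the approximation of the Bayes rule [7, 14, 17]. The exponents depend on those conditions.

The theory of universal learning [5] shows that, without noise, exponential rates are possible exactly for classes with no infinite Littlestone tree; see [13] for partial classifiers. The refinement in [6] splits the error into a distribution-free multiple of $1/n$ and a term $C_De^{-c_Dn}$. The result closest to ours is due to Hanneke and Moran [10]. They prove that a binary class with no infinite Littlestone tree can be learned under arbitrary noise at every rate $e^{-o(n)}$. Their constants depend on the distribution, so the bound does not limit the number of slow phases that precede the asymptotic regime. We make the stronger assumption of finite Littlestone dimension and determine this number exactly. We also treat margin errors.

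Sums of the form (3) are essentially the learning curves of a lookup table, which Hutter [11] studied as a model of scaling laws. Our windows are a form of metastability in the sense of Tao [20].

We recall the Littlestone dimension [15] for partial classifiers, which may be undefined at some inputs [1]. Consider a complete binary tree with an input at each internal node and the labels $\pm1$ on the two edges leaving it. A class *shatters* the tree if each root-to-leaf path is labeled correctly by some member. The largest depth of a shattered tree is $\mathrm{Ldim}$, with $\mathrm{Ldim}(\emptyset)=-1$.

Let a nonempty class have dimension $k<\infty$. For each $x$, there is at most one label $y$ such that the members assigning $y$ to $x$ still have dimension $k$. Littlestone's *standard predictor* of the class outputs that label, or $+1$ if there is none.

We also use Rademacher averages. Say that a countable class $\mathcal F$ of functions into $[-1,1]$ has *complexity at most $A$* if

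$$E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x^i)\le A\sqrt m$$

for all $m$ and all $x^1,\dots,x^m$, where the $\sigma_i$ are independent random signs. Then, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^my^if(x^i)-E_D\,yf(x)\Big|\le\frac{2A+\sqrt{2\ln(2/\delta)}}{\sqrt m}.\tag{4}$$

Taking averages of members, or adding a fixed function, leaves the Rademacher average unchanged. Composing with a $K$-Lipschitz map multiplies it by at most $K$. Linear functions of norm at most $B$ on the unit ball satisfy the defining inequality with $A=B$. These facts are in [19, Chapter 26]. A binary class of VC dimension at most $d$ has complexity $O(\sqrt d)$ [4], and the VC dimension never exceeds $\mathrm{Ldim}$.

## 3 Exponential convergence outside finitely many phases

### 3.1 Waiting times in separable problems

Let $F$ be a measurable function of a finite sample that ignores its order, vanishes on the empty sample, and never decreases when an example is added. Write $S_n$ for the first $n$ examples. Fix a level $v>0$, let $\tau$ be the first $n$ with $F(S_n)\ge v$, and call $p=1/E\tau$ the *rate* of the level.

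The function $q(n)=P(\tau>n)$ satisfies $q(a+b)\le q(a)q(b)$, because both parts of a sample below the level are also below it. In reliability theory such a $\tau$ is called "new better than used" [3]. We need the following standard consequences:

$$P(\tau\le n)\le np,\qquad P(\tau>n)\le e^{1-np}.\tag{5}$$

For completeness we derive them. If $q\equiv1$, then $p=0$ and both are trivial. Otherwise

$$E\tau=\sum_{k\ge0}q(k)\le n\sum_{i\ge0}q(n)^i=\frac n{1-q(n)},$$

which gives $p>0$ and the first inequality.

Next let $R(n)=\sum_{k\ge n}q(k)$. Then $R(n)\le q(n)/p$, so $R(n+1)\le(1-p)R(n)$ and $R(n)\le e^{-np}/p$. For $n\ge\ell=\lceil1/p\rceil$, we get $q(n)\le R(n-\ell+1)/\ell\le e^{1-np}$. For smaller $n$ the second inequality is trivial.

Using the first inequality when $ap\le1$ and the second otherwise, we obtain $P(a<\tau\le b)\le bp\,e^{1-ap}$ for $a<b$. Now take several levels, with rates $p_j$, and put $a=\lfloor(n+1)/2\rfloor\ge n/2$. Then

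$$\frac{E\,\#\{\text{levels in }(F(S_a),F(S_{n+1})]\}}{n+1-a}\le2e\sum_jp_je^{-np_j/2}.\tag{6}$$

Since $4e<11$, each level contributes at most 11 terms of the form used in (3).

We apply this to (2) with $0<C<1$ and a $\kappa$-separable distribution. Let $F(S)\le\kappa/2$ be the optimal value on the sample $S$, and let $w(S)$ be the minimizer. As levels, take the multiples of $\theta=C(1-C)$ in $(0,\kappa/2]$.

Deleting one example removes a $C$-Lipschitz term from a 1-strongly convex objective, so it moves the minimizer by at most $C$. Hence a leave-one-out error $z^i$ of $S_{n+1}$ has $w(S_{n+1})^Tz^i\le C$, and its term in (2) is at least $\theta$.

Suppose that $h$ of the last $n+1-a$ examples are leave-one-out errors. Evaluating the objective of $S_a$ at $w(S_{n+1})$ gives

$$F(S_{n+1})\ge F(S_a)+h\theta.$$

So at least $h$ levels are crossed. By exchangeability $Eh=(n+1-a)L(n)$, and (6) yields the following.

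**Theorem 3.1** *Let $D$ be $\kappa$-separable and $0<C<1$. There are at most $\kappa/(2C(1-C))$ numbers $p_j\in[0,1]$ such that the SVM (2) satisfies*

$$L(n)\le2e\sum_jp_je^{-np_j/2}\qquad\text{for all } n\ge1.$$

*In particular, for $C=1/2$, inequality (3) holds with $m\le22\kappa$.*

The same argument applies to a countable binary class with $\mathrm{Ldim}=d<\infty$ that contains a classifier of error zero. Let $F(S)$ be $d$ minus the dimension of the members consistent with $S$. Each mistake of their standard predictor raises $F$ by at least 1. Use this predictor on $S_i$, with $i$ uniform in $\{a,\dots,n\}$. Then (6) gives (3) with $m\le11d$.

For the optimal hyperplane (1), let $F(S)=\|w(S)\|^2$. The vector $w(S)$ is the projection of the origin onto the feasible set. Therefore $F(T)-F(S)\ge\|w(T)-w(S)\|^2$ whenever $S\subseteq T$, and adding a misclassified example raises $F$ by at least 1. Also $F(S_1)\ge1$. If $p_j$ is the rate of level $j$, then (5) gives

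$$L(n)\le\sum_{j=2}^{\lfloor\kappa\rfloor}\min\{(n+1)p_j,\ e^{1-np_j}\}.\tag{7}$$

At a slow sample size, some term of (7) exceeds $\psi(n)/\kappa$. If term $j$ first does so at $n=a$, then $p_j>\psi(a)/(\kappa(a+1))$. It can do so again only when

$$\exp\Big(1-\frac{n\psi(a)}{\kappa(a+1)}\Big)>\frac{\psi(n)}\kappa.$$

Since $\ln(1/\psi(n))=o(n)$, this bounds $n$ by a function of $a$, $\psi$ and $\kappa$.

**Theorem 3.2** *On $\kappa$-separable distributions, the optimal hyperplane satisfies (7), and it needs at most $\lfloor\kappa\rfloor-1$ windows for every target rate.*

### 3.2 Exponents from the regularization path

Zhang described robustness as the speed at which the regularized population solution converges when the regularization vanishes. We now show that this path supplies all of the exponents in (3). In this subsection $D$ is arbitrary.

We use a smoothed hinge loss, a variant of the modified Huber loss of [23]:

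$$\phi(u)=\max_{0\le\alpha\le1}\big[\alpha(1-u)-\alpha^2/2\big],\qquad r(u)=-\phi'(u)=\min\{1,(1-u)_+\}.$$

Note that $\phi\ge r^2/2$ and $r(u)(1-u)\ge r(u)^2$. The learner has no parameter to tune. It returns the minimizer $w(S)$ of

$$G_S(w)=\tfrac12\|w\|^2+\sum_{z\in S}\phi(w^Tz).\tag{8}$$

Let $F(S)=\min G_S$. The population path is

$$w_\lambda=\arg\min_wE_D\,\phi(w^Tz)+\tfrac\lambda2\|w\|^2,\qquad\text{so that}\qquad\lambda w_\lambda=E_D\,r(w_\lambda^Tz)z.$$

Write $V(\lambda)=\frac12\|w_\lambda\|^2$ and $H(\lambda)=E_D\,\phi(w_\lambda^Tz)$. By strong convexity, $V$ is continuous and nonincreasing. Moreover $\|w_\lambda\|\le1/\lambda$, and $H(\lambda)$ tends to $H_0=\inf_wE_D\,\phi(w^Tz)$ as $\lambda\to0$.

Put $\theta=1/128$. For each $j\ge1$ with $j\theta<V(0+)$, choose $\lambda_j$ with $V(\lambda_j)=j\theta$. These numbers decrease, are at most 8, and tend to zero if there are infinitely many. Optimality of $w_\lambda$ gives $H(\lambda)-H(\lambda')\le\lambda(V(\lambda')-V(\lambda))$. Summing along the path,

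$$H(\lambda_k)\le H_0+\theta\sum_{j\ge k}\lambda_j.\tag{9}$$

We first show that the sample objective quickly reaches the levels of the path. Fix $j$, write $w=w_{\lambda_j}$, and draw a sample $S$ of size $b=\lceil132/\lambda_j\rceil\le140/\lambda_j$. Define

$$\eta=\frac1{b\lambda_j}\le\frac1{132},\qquad r_i=r(w^Tz^i),\qquad u=\eta\sum_ir_iz^i,\qquad Q=\eta\sum_ir_i^2.$$

Insert $\alpha_i=\eta r_i$ into the definition of $\phi$ and minimize over the weight vector. This gives

$$\begin{aligned}F(S)&\ge\sum_i(\alpha_i-\alpha_i^2/2)-\tfrac12\|u\|^2\\&=\tfrac12\|w\|^2+\sum_i\big[\alpha_i(1-w^Tz^i)-\alpha_i^2/2\big]-\tfrac12\|u-w\|^2\\&\ge j\theta+\tfrac12\big(Q-\|u-w\|^2\big).\end{aligned}$$

Let $\mu=EQ$. Since $Eu=w$, both $E\|u-w\|^2$ and $\mathrm{Var}\,Q$ are at most $\eta\mu$. If $F(S)<(j-1)\theta$, then $\|u-w\|^2>\mu/2+\theta$ or $Q<\mu/2-\theta$. By the Markov and Chebyshev inequalities, this has probability at most $2\eta+\eta/(2\theta)\le1/2$. Splitting a sample into independent blocks of size $b$, we obtain

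$$P\big(F(S_{n+1})<(j-1)\theta\big)\le2\cdot2^{-n\lambda_j/140}.\tag{10}$$

Next we count the leave-one-out errors of $T=S_{n+1}$. Now let $\alpha_i=r(w(T)^Tz^i)$. After $z^i$ is deleted, the gradient of the objective at $w(T)$ is $\alpha_iz^i$, so the minimizer moves by at most $\alpha_i$ (compare [12]). A leave-one-out error therefore has $w(T)^Tz^i\le\alpha_i$, which forces $\alpha_i\ge1/2$.

Let $J$ be the number of $\lambda_j$ exceeding $1/(n+1)$. Take any nonrandom $v$ with $\frac12\|v\|^2\le(J+1)\theta$, and let $Y=\sum_i\phi(v^Tz^i)$. The loss $\phi$ is convex with a 1-Lipschitz derivative, and $\nabla G_T(w(T))=0$. Hence

$$\tfrac12\sum_i\big(\alpha_i-r(v^Tz^i)\big)^2\le G_T(v)-F(T)\le\Gamma,\qquad\text{where }\ \Gamma=Y+(J+1)\theta-F(T).$$

At most $32Y$ examples have $r(v^Tz^i)>1/4$. The number $h$ of other leave-one-out errors is at most $32\Gamma$. Since $h$ is an integer,

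$$h\le(2h-1)_+\le64(\Gamma-2\theta)_+\le64Y+\tfrac12\,\#\{j\le J:F(T)<(j-1)\theta\}.$$

Take expectations, divide by $n+1$, and use (10) together with $1/(n+1)<\lambda_j$ for $j\le J$. We get

$$L(n)\le96\,E_D\,\phi(v^Tz)+\sum_{j\le J}\lambda_j2^{-n\lambda_j/140}.$$

If $\lambda_{J+1}$ exists, choose $v=w_{\lambda_{J+1}}$ and apply (9). Otherwise choose $v=w_\lambda$ and let $\lambda\to0$. In both cases the first term is at most $96H_0+\frac34\sum_{j>J}\lambda_j$. Finally, $\frac34\le e^{-n\lambda_j/202}$ for $j>J$, and $2^{-1/140}\le e^{-1/202}$. This proves the next theorem.

**Theorem 3.3** *Let $D$ be any distribution with $\|x\|\le1$. For each positive integer $j$ with $j/64<\lim_{\lambda\to0}\|w_\lambda\|^2$, let $\lambda_j$ solve $\|w_{\lambda_j}\|^2=j/64$. Then the minimizer of (8) satisfies*

$$L(n)\le96H_0+\sum_j\lambda_je^{-n\lambda_j/202}\qquad\text{for all } n\ge1.$$

*If $D$ is $\kappa$-separable, then $H_0=0$ and $\|w_\lambda\|^2\le\kappa$, so there are fewer than $64\kappa$ terms.*

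### 3.3 Arbitrary distributions

With label noise, the term $96H_0$ is too large, because we want to match the optimal error to within $\psi(n)$. A sample resolves differences in error only down to about $n^{-1/2}$, and nearly optimal classifiers can differ from one another at arbitrarily many smaller scales.

Our goal is to show that a slow sample size has one of two consequences. Either the Littlestone dimension of the nearly optimal classifiers drops, or the classifier that performed badly can be used to do *strictly better* than the optimum from some later time on. The dimension of error level sets has been used as a potential in private learning [8]. The benefit of leaving the class is familiar from aggregation [2].

**Setting.** To treat margins and binary classes together, let $\mathcal F$ be a nonempty countable class of measurable functions into $[-1,1]$, with complexity at most $A$. Fix $t\in(0,1)$. Regard $f$ as the partial classifier that assigns $y$ to $x$ when $yf(x)\ge t$, and assume that in this sense $\mathrm{Ldim}(\mathcal F)\le d<\infty$. The benchmark is

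$$\mathrm{OPT}=\inf_{f\in\mathcal F}P_D(yf(x)<1),$$

and $n\ge2$ is slow if $L(n)>\mathrm{OPT}+\psi(n)$.

Any function $f$ into $[-1,1]$ defines a randomized classifier that predicts $+1$ with probability $(1+f(x))/2$. Its error is $(1-c(f))/2$, where $c(f)=E_D\,yf(x)$. Write $c_S(f)$ for the corresponding average over a sample $S$. Put

$$c_*=1-2\,\mathrm{OPT},\qquad\bar c=\sup_{f\in\mathcal F}c(f).$$

Since $c(f)\ge1-2P_D(yf(x)<1)$, we have $\bar c\ge c_*$. For $\rho>0$, let

$$\mathcal F_\rho=\{f\in\mathcal F:c(f)\ge\bar c-\rho\},\qquad k(\rho)=\mathrm{Ldim}(\mathcal F_\rho).$$

The function $k$ is nondecreasing, with values in $\{0,\dots,d\}$. Set $s=(1-t)/2^{d+1}$. The following lemma says that there is always room to move away from the standard predictor.

**Lemma 3.1** *Let $\mathcal G'\subseteq\mathcal G\subseteq\mathcal F$ be nonempty classes of equal Littlestone dimension, and let $g$ be the standard predictor of $\mathcal G$. There is an average $\bar f$ of finitely many members of $\mathcal G'$ such that $(1+s)\bar f-sg$ takes values in $[-1,1]$.*

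*Proof.* Let $k$ be the common dimension. Choose $W\subseteq\mathcal G'$, with $|W|\le2^k$, that shatters a tree of depth $k$. Let $\bar f$ be the average of $W$.

Fix $x$. If every $f\in W$ assigned the label $-g(x)$ to $x$, the members of $\mathcal G$ assigning that label would have dimension $k$. This contradicts the definition of $g$. Hence some $f\in W$ has $g(x)f(x)>-t$, and therefore

$$-1+2s\le g(x)\bar f(x)\le1.$$

It follows that $g(x)\big[(1+s)\bar f(x)-sg(x)\big]=(1+s)g(x)\bar f(x)-s$ lies in $[-1+2s^2,1]$. $\square$

**The learner.** For $n\ge2$, put

$$\epsilon_n=\frac{4A+\sqrt{2\ln(16n^2/\psi(n))}}{\sqrt{\lfloor n/2\rfloor}}.$$

This tends to zero because $\psi$ is a target rate. For a sample $S$ of size $\lfloor n/2\rfloor$, let $g_n(S)$ be the standard predictor of

$$\mathcal G_n(S)=\Big\{f\in\mathcal F:c_S(f)\ge\sup_{f'\in\mathcal F}c_S(f')-8\epsilon_n\Big\}.$$

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Given $n$ examples, form two disjoint samples $S$ and $T$ of size $\lfloor n/2\rfloor$, and proceed as follows.

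1. For each $m=2,\dots,n$, cut $S$ into as many consecutive blocks $B$ of size $\lfloor m/2\rfloor$ as possible. Make a list of all the predictors $g_m(B)$.
2. Let the candidate class $\mathcal P$ consist of $\mathcal F$ and all functions $\mathrm{clip}((1+s)\bar f-sg)$, where $g$ is in the list and $\bar f$ is an average of finitely many members of $\mathcal F$.
3. In a fixed enumeration of $\mathcal P$, take the first $f$ with $c_T(f)\ge\sup_{\mathcal P}c_T-\epsilon_n$. If $c_T(f)\ge c_T(g_n(S))+2\epsilon_n$, output $\hat f=f$. Otherwise output $\hat f=g_n(S)$.

All classes involved are countable, so these operations are measurable.

The list has at most $n^2/2$ entries. The candidates formed from one entry have complexity at most $2A$, and they do not depend on $T$. Apply (4) with $\delta=\psi(n)/(8n^2)$ and take a union bound. With probability at least $1-\psi(n)/4$,

$$|c_S-c|\le\epsilon_n\ \text{ on }\mathcal F,\qquad|c_T-c|\le\epsilon_n\ \text{ on }\mathcal P\cup\{g_n(S)\}.$$

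On this event, the definition of $\mathcal G_n(S)$ and step 3 give

$$\mathcal F_{6\epsilon_n}\subseteq\mathcal G_n(S)\subseteq\mathcal F_{10\epsilon_n},\tag{11}$$

$$c(\hat f)\ge\max\Big\{c(g_n(S)),\ \sup_{f\in\mathcal P}c(f)-5\epsilon_n\Big\}.\tag{12}$$

In particular $L(n)\le\mathrm{OPT}+\frac52\epsilon_n+\frac14\psi(n)$ at every $n\ge2$, slow or not.

**The windows.** Let $\rho_n=\min\{\epsilon_n,s\psi(n)/4\}$. Let $\Psi(n)$ be the least integer greater than $n$ such that every $N\ge\Psi(n)$ satisfies

$$10\epsilon_N\le\rho_n,\qquad\exp\big(-\tfrac14\psi(n)\lfloor N/n\rfloor\big)\le\tfrac12\psi(N).\tag{13}$$

This integer exists because $\epsilon_N\to0$ and $\ln(1/\psi(N))=o(N)$. It depends only on $n$, $\psi$, $A$, $d$ and $t$.

Suppose now that $n$ is slow. Then $E[c_*-c(\hat f)]>2\psi(n)$. Since $c_*-c(\hat f)\le2$, the event $c(\hat f)<c_*-\psi(n)$ has probability greater than $\psi(n)/2$. With probability greater than $\psi(n)/4$, it occurs together with (11) and (12). Since $\mathcal F\subseteq\mathcal P$, we deduce that

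$$\bar c\le c_*+5\epsilon_n,\qquad P(S\in\mathcal B_n)>\psi(n)/4,\tag{14}$$

where $\mathcal B_n$ is the set of samples of size $\lfloor n/2\rfloor$ that satisfy (11) and $c(g_n(S))<c_*-\psi(n)$.

**Lemma 3.2** *If $n$ is slow, then $k(10\epsilon_n)\ge1$.*

*Proof.* Suppose that $k(10\epsilon_n)=0$, and take $S\in\mathcal B_n$. By (11), $\mathcal G_n(S)$ has dimension 0. Choose $f\in\mathcal F$ with

$$P_D(yf(x)<1)\le\mathrm{OPT}+\tfrac12\min\{\epsilon_n,\psi(n)\}.$$

By (14), $c(f)\ge c_*-\epsilon_n\ge\bar c-6\epsilon_n$. Hence $f\in\mathcal G_n(S)$.

The standard predictor of a class of dimension 0 agrees with each member wherever that member is defined. So $g_n(S)$ has error at most $\mathrm{OPT}+\psi(n)/2$, that is, $c(g_n(S))\ge c_*-\psi(n)$. This contradicts $S\in\mathcal B_n$. $\square$

**Lemma 3.3** *If $n$ is slow and $k(\rho_n)=k(10\epsilon_n)$, then no $N\ge\Psi(n)$ is slow.*

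*Proof.* Let $B\in\mathcal B_n$. By (11), $\mathcal F_{\rho_n}\subseteq\mathcal G_n(B)\subseteq\mathcal F_{10\epsilon_n}$, so the three classes have the same dimension. Lemma 3.1 gives an average $\bar f$ of members of $\mathcal F_{\rho_n}$ such that

$$f_B=(1+s)\bar f-s\,g_n(B)$$

takes values in $[-1,1]$. Clipping does not change $f_B$. Since $c$ is linear and $\bar c\ge c_*$,

$$c(f_B)\ge(1+s)(c_*-\rho_n)-s(c_*-\psi(n))\ge c_*+s\psi(n)-2\rho_n\ge c_*+2\rho_n.$$

Now run the learner on $N\ge\Psi(n)$ examples. Step 1 examines at least $\lfloor N/n\rfloor$ independent blocks of size $\lfloor n/2\rfloor$. By (13) and (14), one of them lies in $\mathcal B_n$, except with probability at most $\psi(N)/2$. For such a block $B$, the function $f_B$ is a candidate.

Except with further probability at most $\psi(N)/4$, inequality (12) holds at sample size $N$. Then

$$c(\hat f)\ge c_*+2\rho_n-5\epsilon_N\ge c_*,$$

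so the error of $\hat f$ is at most $\mathrm{OPT}$. Hence $L(N)\le\mathrm{OPT}+\frac34\psi(N)$. $\square$

It remains to count the windows. Let $a_1$ be the first slow sample size, and let $a_{i+1}$ be the first slow sample size that is at least $\Psi(a_i)$, for as long as these exist. The intervals $[a_i,\Psi(a_i))$ cover all slow sample sizes.

If $a_{i+1}$ exists, then (13) and Lemma 3.3 give

$$k(10\epsilon_{a_{i+1}})\le k(\rho_{a_i})<k(10\epsilon_{a_i}).$$

By Lemma 3.2, the numbers $k(10\epsilon_{a_i})$ all lie in $\{1,\dots,d\}$. There are therefore at most $d$ of them, which proves our main theorem.

**Theorem 3.4** *Let $\mathcal F$ be a nonempty countable class of measurable functions into $[-1,1]$, with complexity at most $A$ and Littlestone dimension at most $d$ at a threshold $t\in(0,1)$. Let $\psi$ be a target rate. For every distribution $D$, the learner above satisfies*

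$$L(n)\le\mathrm{OPT}+\psi(n)$$

*for all $n\ge2$ outside at most $d$ intervals $[a,\Psi(a))$, where $\Psi$ is defined by (13) and does not depend on $D$.*

Solving (13) gives explicit windows. For $\psi(n)=\exp(-n^\alpha)$ with $0<\alpha<1$, we have $\Psi(a)\le K\exp(Ka^\alpha)$. For $\psi(n)=n^{-\beta}$ with $\beta\ge1$, we have $\Psi(a)\le Ka^{2\beta}\ln a$. Here $K$ depends only on $A$, $d$, $t$ and the exponent.

For a binary class, take $t=1/2$ and $A=O(\sqrt d)$. Then $\mathrm{OPT}$ is the infimum of the error over the class.

**Corollary 3.1** *For every countable binary class of Littlestone dimension $d<\infty$ and every target rate, some learner needs at most $d$ windows over all distributions.*

For margins, choose $\kappa'>\kappa$ and $t<1$ with $\kappa'/t^2<\lfloor\kappa\rfloor+1$. Let $\mathcal F$ consist of the functions $\mathrm{clip}(w^Tx)$, with $w$ in a countable dense subset of $\{\|w\|^2\le\kappa'\}$. Its complexity is at most $\sqrt{\kappa'}$.

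If $\|w\|^2\le\kappa$ and $\eta>0$ is small, some $w'$ in the dense subset is within $\eta$ of $(1+\eta)w$. Then $w'^Tz\ge1$ whenever $w^Tz\ge1$. Thus $\mathrm{OPT}\le\mathrm{OPT}_\kappa$.

The dimension is bounded by Novikoff's argument. Walk down a shattered tree of depth $k$, choosing each label so that $y_lx_l^T\sum_{i<l}y_ix_i\le0$. Then $\|\sum_ly_lx_l\|^2\le k$. A weight vector realizing the path satisfies $tk\le w^T\sum_ly_lx_l\le\sqrt{\kappa'k}$. Hence $k\le\kappa'/t^2$, and so $k\le\lfloor\kappa\rfloor$.

**Corollary 3.2** *For every $\kappa\ge1$ and every target rate $\psi$, there are a learner and a function $\Psi$ with the following property. For every distribution with $\|x\|\le1$,*

$$L(n)\le\inf_{\|w\|^2\le\kappa}P_D(w^Txy<1)+\psi(n)$$

*for all $n\ge2$ outside at most $\lfloor\kappa\rfloor$ intervals $[a,\Psi(a))$.*

## 4 Example

To show that the counts above are tight, we place one of Zhang's outliers at each level of a shattered tree. Distributions supported on a path of such a tree are also used for the lower bounds in [5].

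**Example 4.1** Fix a learner, a shattered tree of depth $d\ge1$, and sample sizes $n_1,\dots,n_d$ with $n_{l+1}\ge2n_l$. Let $q_l=1/(4n_l)$. For a path $(x_1,y_1),\dots,(x_d,y_d)$, define $D$ as a mixture. Component $l$ has weight $q_l$ and produces $(x_l,y_l)$. The remaining weight produces the root $x_1$ with a uniformly random label.

The points on a path of a shattered tree are distinct. A member of the class that realizes the path therefore attains the Bayes error. Any classifier exceeds this error by the sum of $q_l$ over those $l$ for which it does not predict $y_l$ at $x_l$.

We choose the labels in order. With probability at least $1-n_l\sum_{i\ge l}q_i\ge1/2$, none of $n_l$ examples comes from components $l,\dots,d$. Conditionally on this event, the law of the sample depends only on $y_1,\dots,y_{l-1}$, and so does the point $x_l$. Let $y_l$ be a label that the learner predicts at $x_l$ with conditional probability at most $1/2$. The resulting distribution satisfies

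$$L(n_l)\ge\mathrm{OPT}+\frac1{16n_l}\qquad\text{for all } l=1,\dots,d.\tag{15}$$

For a version without noise, fix $y_1=1$ and give the remaining weight to $(x_1,1)$. Then $\mathrm{OPT}=0$, and (15) holds for $l=2,\dots,d$. $\square$

For margins, the example applies with $d=\lfloor\kappa\rfloor$ and orthonormal $x_1,\dots,x_d$. Each path is realized by $w=\sum_ly_lx_l$.

Now suppose that $\psi(n)=o(1/n)$, and let $\Psi$ be any function. Choose the $n_l\ge2$ so large that $\psi(n_l)<1/(16n_l)$ and $n_{l+1}\ge\max_{a\le n_l}\Psi(a)$. Every $n_l$ for which (15) holds is slow, and no window contains two of them. Together with Section 3, this gives the exact counts.

**Theorem 4.1** *Let $\psi$ be a target rate with $\psi(n)=o(1/n)$. The least number of windows achievable by any learner is:*

1. *the Littlestone dimension, for a nonempty countable binary class and arbitrary distributions (if the dimension is infinite, no finite number suffices);*
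2. *$\lfloor\kappa\rfloor$, for the benchmark $\mathrm{OPT}_\kappa$ and arbitrary distributions on the unit ball in dimension at least $\lfloor\kappa\rfloor$;*
3. *$\lfloor\kappa\rfloor-1$, for $\kappa$-separable distributions in the same space, where the optimal hyperplane attains it.*

The example also shows that the number of terms in (3) has the right order. With $n_0=0$, we have $n_l\le2(n_l-n_{l-1})$. Hence, for every $p>0$,

$$\sum_ln_lpe^{-n_lp}\le2\int_0^\infty pe^{-up}\,du=2.$$

So (3) implies $\sum_ln_lL(n_l)\le2m$, and the noiseless version of (15) forces $m\ge(d-1)/32$ for every learner.

Finally, the target rate cannot be replaced by $e^{-cn}$ with $c>0$. Take the example with $d=1$ and a fixed small weight $q$. At each $n$, one of the two choices of $y_1$ gives an excess error of at least $\frac q2(1-q)^n$. One choice does so for infinitely many $n$. If $1-q>e^{-c}$, infinitely many sample sizes are slow, and finitely many windows cannot cover them.

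## 5 Conclusion

The robustness of a distribution determines where the slow phases of a learning curve occur, and the margin bounds how many there are. For bounded inputs, a suitable learner matches the best margin error to within any prescribed rate $e^{-o(n)}$ outside at most $\lfloor\kappa\rfloor$ windows, whatever the label noise. For countable binary classes and target rates that are $o(1/n)$, the optimal number of windows is exactly the Littlestone dimension. In the separable case, the SVM with $C=1/2$ has a learning curve bounded by $O(\kappa)$ exponentials, and for the smoothed hinge loss the exponents lie on the regularization path.

These results do not tell the learner whether its current sample size lies in a window. We have not optimized the lengths of the windows, and we do not know whether the number of windows in Corollary 3.2 can be attained by a learner that outputs a hyperplane.

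## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

[3] R.E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

[6] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. In *COLT*, 2023.

[7] V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. arXiv:2205.10055, 2022.

[8] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

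[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[11] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[12] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

[13] A. Kalavasis, G. Velegkas, and A. Karbasi. Multiclass learnability beyond the PAC framework: universal rates and partial concept classes. In *NeurIPS*, 2022.

[14] V. Koltchinskii and O. Beznosova. Exponential convergence rates in classification. In *COLT*, 2005.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[16] A.B.J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

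[17] L. Pillaud-Vivien, A. Rudi, and F. Bach. Exponential convergence of testing error for stochastic gradient methods. In *COLT*, 2018.

[18] D. Schuurmans. Characterizing rational versus exponential learning curves. *J. Comput. Syst. Sci.*, 55:140–160, 1997.

[19] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[20] T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In *Structure and Randomness*. American Mathematical Society, 2008.

[21] V.N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[22] T. Zhang. Convergence of large margin separable linear classification. In *NIPS*, 2000.

[23] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.
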